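# Prescribing the Longest Distances, and the Sphericity of Complements of Sparse Graphs

Claude

*Autonomous unpublished manuscript*

We ask in how many dimensions the edges of a graph $H$ can be made the longest pairs of a point set, with arbitrarily prescribed lengths sufficiently close to 1. For every graph of degeneracy $d\ge1$ the answer lies between $d/2$ and $10d$. If every edge has an end of degree at most $d$, then $2d$ dimensions suffice. In that case the complement of $H$ has sphericity at most $2d$, and for some such $H$ it has sphericity at least $2d-1$. This removes the logarithm from the bound $O(d\log d)$ of Reiterman, Rödl, and Šiňajová for complements of graphs of maximum degree $d$.

## 1. LINEAR BOUNDS FOR LONG EDGES AND SPHERICITY

Our upper bounds rest on a lemma about truncated polynomials, which is proved in Section 2. For a polynomial $P$, let $P^{[r]}$ be the sum of its terms of degree at most $r$.

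**Lemma.** *Let $V$ be a finite set, let $p:V\to\mathbb Z$, and for each $w\in V$ let $S(w)\subseteq\{v:p(v)>p(w)\}$. There are distinct positive numbers $t_v$ $(v\in V)$ and polynomials $P_w$ $(w\in V)$, where $P_w$ depends continuously on parameters $\theta_{ws}\in[-1,1]$ $(s\in S(w))$, with the following properties.*

(a) *For all values of the parameters, $P_w(0)=1$, $\deg P_w=2|S(w)|$, and the nonconstant $P_w$ are pairwise distinct.*

(b) *Suppose $p(v)>p(w)$ and $r\ge 2\,|\{s\in S(w):p(s)\le p(v)\}|$. If $v\notin S(w)$, then $P_w^{[r]}(t_v)>0$. If $v\in S(w)$ and $\theta_{wv}=\pm1$, then $P_w^{[r]}(t_v)$ has the sign of $\theta_{wv}$.*

**Remark.** Cutting $d$ points off the moment curve with a polynomial of degree $2d$ is classical, and Alon, Frankl, and Rödl [1] used it to realize sign patterns in low rank. The point here is that a short initial part of the polynomial already has the correct sign.

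The *sphericity* $\operatorname{sph}(G)$ is the least $k$ for which the vertices of $G$ can be placed at distinct points of $\mathbb R^k$ so that the edges are exactly the pairs at distance less than 1. Frankl and Maehara [5] bounded it by $c\log n$ for an $n$-vertex forest and for its complement. A star shows that the logarithm is needed in the first case, whereas three dimensions suffice in the second [8]. So a forest is much easier to realize by the long pairs of a point set than by the short pairs. Which graphs share this property, and can the long distances themselves be prescribed?

For a graph $H=(V,E)$, define the *long-edge dimension* $\operatorname{ld}(H)$ as the least $k$ for which some $\gamma\in(0,1)$ has the following property. For every $\ell:E\to[1-\gamma,1+\gamma]$ there are distinct points $x_v\in\mathbb R^k$ such that

$$\|x_u-x_v\|=\ell(uv)\quad\text{if }uv\in E,\qquad \|x_u-x_v\|<1-\gamma\quad\text{otherwise}.$$

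Taking $\ell\equiv1$ gives $\operatorname{sph}(\overline H)\le\operatorname{ld}(H)$.

We use two simple observations. Consider a continuous function of $\theta\in[-1,1]^E$ attached to a pair $uv$ of vertices. If $uv\notin E$, we say that it has the *right sign* when it is always positive. If $uv\in E$, we say so when it has the sign of $\theta_{uv}$ on the two faces $\theta_{uv}=\pm1$. By compactness, the right sign survives uniformly small perturbations.

$(*)$ *Suppose that the points $x_v\in\mathbb R^k$ depend continuously on $\theta$ and are always distinct, and that $1-\|x_u-x_v\|^2$ has the right sign for every pair $uv$. Then $\operatorname{ld}(H)\le k$.*

Indeed, for some $\gamma>0$ every non-edge is always shorter than $1-\gamma$, while each edge $e$ is shorter than $1-\gamma$ on the face $\theta_e=1$ and longer than $1+\gamma$ on the face $\theta_e=-1$. The Poincaré–Miranda theorem [6] says that a continuous map $F:[-1,1]^E\to\mathbb R^E$ has a zero if each $F_e$ is nonpositive on $\theta_e=1$ and nonnegative on $\theta_e=-1$. Apply it to $F_{uv}=\|x_u-x_v\|-\ell(uv)$.

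The second observation lets a Euclidean inner product ignore some of the coordinates. Give each coordinate $i$ a real *location* $a_i$, and each vertex $v$ a location $b_v$. For bounded vectors $y_v$, put

$$z_v(i)=\varepsilon^{|a_i-b_v|}\,y_v(i).\tag{1}$$

If $b_w<b_v$, then $|a_i-b_w|+|a_i-b_v|\ge b_v-b_w$, with equality exactly when $b_w\le a_i\le b_v$. Therefore, as $\varepsilon\to0$,

$$\langle z_w,z_v\rangle=\varepsilon^{\,b_v-b_w}\Big(\sum_{b_w\le a_i\le b_v}y_w(i)\,y_v(i)+o(1)\Big).\tag{2}$$

In this section the graph is fixed as $\varepsilon\to0$, and all error terms are uniform in $\theta$.

**Theorem 1.** *Let $d\ge1$, and suppose that every edge of $H$ has an end of degree at most $d$. Then $\operatorname{sph}(\overline H)\le\operatorname{ld}(H)\le2d$.*

**Proof.** *The colouring.* We choose independent sets $V_d,V_{d-1},\dots,V_0$ in this order. The vertices of degree greater than $d$ are independent; let $V_d$ be a maximal independent set containing them. At stage $p<d$, call an uncoloured vertex *eligible* if, for every $q$ with $p<q\le d$, it has at most $q-p$ neighbours in $V_{p+1}\cup\dots\cup V_q$. Let $V_p$ be a maximal independent set of eligible vertices, possibly empty.

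Suppose some vertex $w$ is never coloured. At each stage $p$ it was ineligible or had a neighbour in $V_p$. In either case there is $q\ge p$ such that $w$ has at least $q-p+1$ neighbours in $V_p\cup\dots\cup V_q$. Start with $p=0$, continue from $q+1$, and so on. This gives $w$ at least $d+1$ neighbours, which is impossible since $w\notin V_d$.

So every vertex $w$ has a colour $p(w)\in\{0,\dots,d\}$. Let $S(w)$ be its set of neighbours of larger colour. Then

$$|\{s\in S(w):p(s)\le q\}|\le q-p(w)\qquad(p(w)\le q\le d).\tag{3}$$

Apply the lemma, with one parameter for each edge, and write $P_w(t)=\sum_jc_{w,j}t^j$.

*The vectors.* We work in $\mathbb R^{2d+1}$ with standard basis $e_0,\dots,e_{2d}$. Let $\rho_i=1$ for even $i$ and $\rho_i=\sqrt2$ for odd $i$. For $w$ of colour $p$, put

$$y_w(i)=\begin{cases}\rho_i\,t_w^{\,i-2p}&(i\le2p),\\[2pt] \rho_i^{-1}\,c_{w,i-2p}&(i\ge2p).\end{cases}$$

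Both lines give $y_w(2p)=1$. Define the locations by $a_0=0$, by $a_i-a_{i-1}=3^q$ for $i\in\{2q-1,2q\}$, and by $b_w=a_{2p}$. Define $z_w$ by (1). Then $z_w\to e_{2p}$ as $\varepsilon\to0$. If $v$ has colour $q>p$, the sum in (2) is

$$\sum_{i=2p}^{2q}c_{w,i-2p}\,t_v^{\,i-2q}=t_v^{\,2p-2q}\,P_w^{[2q-2p]}(t_v),\tag{4}$$

which has the right sign by (3) and the lemma.

*Saving one dimension.* Let $h=e_0+e_2+\dots+e_{2d}$. We shall place all points in the hyperplane $\Pi=\{x:\langle h,x\rangle=1\}$.

First let $w$ have colour $p\ge1$, and put $\delta=\varepsilon^{3^p}$. Then $z_w(2p-1)=\sqrt2\,\delta/t_w$ and $z_w(2p-2)=\delta^2/t_w^2$. Apart from these and $z_w(2p)=1$, all coordinates are $o(\delta^2)$. Leave out the coordinates $2p-2$ and $2p$. Let $A$ be the sum of the remaining even-numbered coordinates, and $B$ the sum of the squares of all remaining coordinates. Thus $A=o(\delta^2)$ and $B=(2+o(1))\delta^2/t_w^2$. Replace $z_w(2p-2)$ by

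$$\xi=\frac{B-2A-A^2}{2+2A}=(1+o(1))\frac{\delta^2}{t_w^2}.$$

This changes $y_w(2p-2)$ by $o(1)$, so (2) still holds with the main term (4). Moreover $(1+\xi+A)^2=1+\xi^2+B$, which for small $\varepsilon$ means $\langle h,z_w\rangle=\|z_w\|$. Hence the unit vector $x_w=z_w/\|z_w\|$ lies in $\Pi$.

Now let $w$ have colour 0. Put

$$x_w=\alpha z_w+\beta h,\qquad \beta=\frac{1-\alpha\langle h,z_w\rangle}{d+1},$$

so that $x_w\in\Pi$. We choose $\alpha$ to make $\|x_w\|^2=1+2\beta$, that is,

$$\alpha^2\|z_w\|^2-\frac{(1-\alpha\langle h,z_w\rangle)^2}{d+1}=1.$$

For $z_w=e_0$ this equation has the simple root $\alpha=1$. So for small $\varepsilon$ it has a root $\alpha=1+o(1)$ depending continuously on $\theta$, and then $\beta=o(1)$. For every unit vector $x\in\Pi$,

$$\|x_w-x\|^2=(1+2\beta)+1-2\alpha\langle z_w,x\rangle-2\beta=2-2\alpha\langle z_w,x\rangle.$$

Thus, whenever $w$ and $v$ have different colours, $2-\|x_w-x_v\|^2$ is a positive multiple of $\langle z_w,z_v\rangle$. By (2) and (4), it has the right sign for small $\varepsilon$. Two vertices of the same colour are non-adjacent, and their distance is $o(1)$ because $x_w\to e_{2p(w)}$.

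Finally, the points are distinct for small $\varepsilon$. This is clear for different colours. For colour $p\ge1$, the ratio $x_w(2p-1)/x_w(2p)$ determines $t_w$. For colour 0, the point $x_w$ determines $\beta=(\|x_w\|^2-1)/2$, hence $\alpha z_w$, hence $P_w$. This polynomial is nonconstant because $w$ has a neighbour in $V_d$, so it determines $w$. Dividing all points by $\sqrt2$ and applying $(*)$ completes the proof. ∎

For $H$ of maximum degree $d$, Reiterman, Rödl, and Šiňajová obtained $\operatorname{sph}(\overline H)=O(d\log d)$; see [10, 11] and [4, Theorem 2]. Maehara [7] proved the bound $2d$ when each component of $H$ has at most $d+1$ vertices. Theorem 1 gives that bound with no restriction on the components.

**Corollary 1.** *If $H$ has maximum degree $d\ge1$, then $\operatorname{sph}(\overline H)\le2d$. Equivalently, a non-complete graph with $n$ vertices and minimum degree $\delta$ has sphericity at most $2(n-1-\delta)$.*

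This is within a factor 2 of the best possible bound, since $\operatorname{sph}(K_{d+1,d+1})\ge d+1$ (see [4, Theorem 2]).

Maehara and Rödl [9] represented every graph of maximum degree $d$ in $\mathbb R^{2d}$ so that the edges are exactly the pairs at distance 1. Taking $\ell\equiv1$ in Theorem 1, we see that in the same dimension all other distances can be made smaller than 1.

**Corollary 2.** *Every graph of maximum degree $d\ge1$ is the graph of diameters of a finite set in $\mathbb R^{2d}$.*

Theorem 1 itself can be improved by at most one. The proof is the usual Radon argument for neighbourly polytopes.

**Theorem 2.** *For every $d\ge1$ there is a bipartite graph $H$, with all degrees on one side at most $d$, such that $\operatorname{sph}(\overline H)\ge2d-1$.*

**Proof.** Take a set $W$ of $2d+1$ vertices. For each nonempty $S\subset W$ with $|S|\le d$, add a vertex $u_S$ with neighbourhood $S$. Suppose that points $x_v$ represent $\overline H$ in $\mathbb R^k$, where $k\le2d-2$. Since $|W|>k+2$, there are reals $\lambda_w$ $(w\in W)$, not all zero, with

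$$\sum\lambda_w=0,\qquad\sum\lambda_wx_w=0,\qquad\sum\lambda_w\|x_w\|^2=0.$$

Both signs occur among them. Changing all signs if necessary, we may assume that $S=\{w:\lambda_w>0\}$ has at most $d$ elements. Every point of $S$ is strictly farther from $x_{u_S}$ than every point of $W\setminus S$. For a radius $R$ strictly between these two groups of distances,

$$\sum_{w\in W}\lambda_w\big(\|x_w-x_{u_S}\|^2-R^2\big)>0.$$

But the three equations show that this sum is zero. ∎

The *degeneracy* of $H$ is the largest minimum degree of a subgraph of $H$. Forests are the graphs of degeneracy at most 1. The next theorem determines $\operatorname{ld}(H)$ up to a constant factor for every graph with an edge.

**Theorem 3.** *If $H$ has degeneracy $d\ge1$, then $d/2\le\operatorname{ld}(H)\le10d$. In particular, $\operatorname{sph}(\overline H)\le10d$.*

**Proof.** Let $k=\operatorname{ld}(H)$, and take a subgraph $(V',E')$ of minimum degree $d$. The edge-length map $\mathbb R^{k|V'|}\to\mathbb R^{E'}$ is Lipschitz, and its image contains a cube. Hence $k|V'|\ge|E'|\ge d|V'|/2$.

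For the upper bound, number the vertices $1,\dots,n$ so that each has at most $d$ earlier neighbours, and put $m=5d$. We choose colours $p(w)\in\{0,\dots,m\}$ for $w=1,\dots,n$ in turn. Given $w$, let $\nu(I)$ be the number of its earlier neighbours with colour in $I$. We require $p=p(w)$ to satisfy

$$\nu(\{p\})=0,\qquad 2\nu((p,q])<q-p\ \ (p<q\le m),\qquad 2\nu([q,p))<p-q\ \ (0\le q<p).\tag{5}$$

The first condition excludes at most $d$ colours. Let $p_1$ be the least colour violating the second, with witness $q_1$. Let $p_2\ge q_1$ be the least further violator, with witness $q_2$, and so on. The intervals $[p_j,q_j)$ cover all violators, and the intervals $(p_j,q_j]$ are disjoint. So there are at most $\sum(q_j-p_j)\le2d$ violators. Likewise the third condition excludes at most $2d$ colours. One of the $5d+1$ colours therefore remains.

Let $S^+(w)$ and $S^-(w)$ be the sets of earlier neighbours of $w$ of larger and of smaller colour, respectively. Apply the lemma to $(p,S^+)$ and to $(-p,S^-)$. We obtain numbers $t_v^\pm$ and polynomials $P_{w,\pm}(t)=\sum_jc^\pm_{w,j}t^j$, and altogether exactly one parameter for each edge.

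Use $2m=10d$ coordinates $(i,\pm)$, $1\le i\le m$, with locations $i-\tfrac12$. Let $b_w=p(w)$, and let $\kappa$ be large. For $w$ of colour $p$, put

$$y_w(i,+)=\begin{cases}(t_w^+)^i&(i\le p),\\ \kappa^wc^+_{w,i-p-1}&(i>p),\end{cases}\qquad y_w(i,-)=\begin{cases}\kappa^wc^-_{w,p-i}&(i\le p),\\ (t_w^-)^{-i}&(i>p),\end{cases}$$

and define $z_w$ by (1). If $v$ has colour $q>p$, and $r=q-p-1$, the sum in (2) is

$$\kappa^w\,(t_v^+)^{p+1}P_{w,+}^{[r]}(t_v^+)\;+\;\kappa^v\,(t_w^-)^{-q}P_{v,-}^{[r]}(t_w^-).\tag{6}$$

By (5) and the lemma, the first term has the right sign if $w>v$, and the second has the right sign if $v>w$. In either case it is the term with the higher power of $\kappa$. So (6) has the right sign for all sufficiently large $\kappa$.

As $\varepsilon\to0$, the vector $z_w/\sqrt\varepsilon$ tends to the vector $u_w$ obtained from $y_w$ by keeping only the entries with $i\in\{p,p+1\}\cap\{1,\dots,m\}$. These entries are positive and independent of $\theta$. Hence $\langle u_w,u_v\rangle>0$ when $w$ and $v$ have the same colour, and such vertices are non-adjacent.

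For large $\kappa$, no two of the vectors $u_w$ are proportional. Different colours give different supports. Within one colour, the two entries at a given $i$ are $\kappa^w$ and a number independent of $\kappa$, so their ratio distinguishes the vertices.

Fix a sufficiently large $\kappa$, and then a sufficiently small $\varepsilon$. The points $x_w=z_w/(\sqrt2\,\|z_w\|)$ are distinct, and $1-\|x_w-x_v\|^2$ is a positive multiple of $\langle z_w,z_v\rangle$, which has the right sign for every pair. Now apply $(*)$. ∎

**Remark.** When the non-edges are left unconstrained, dimension linear in the degeneracy was known to suffice for prescribing comparisons between edge lengths [2, 3], and to be necessary [2]. Theorem 3 also keeps every non-edge shorter than every edge. For the sphericity of complements of forests it gives 10, which is weaker than the bound 3 of [8].

Nearest neighbours of $n$ points cannot in general be preserved in dimension $o(\log n)$, as a star again shows. Farthest neighbours behave differently.

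**Corollary 3.** *Let $k\ge1$, and let $X$ be a finite metric space with more than $k$ points, in which different pairs have different distances. Then $X$ can be mapped into $\mathbb R^{10k}$ so that every point keeps its $k$ farthest neighbours, in the same order and without ties. For some $X$, dimension at least $2k-1$ is necessary.*

**Proof.** Form $H$ by joining each point $u$ to its $k$ farthest neighbours, and let $r(u)$ be its distance to the $k$th of them. In any nonempty $U\subseteq X$, choose $u$ with $r(u)$ least. If $v\in U$ is adjacent to $u$, their distance is at least $\min(r(u),r(v))=r(u)$. So $u$ has at most $k$ neighbours in $U$, and $H$ has degeneracy at most $k$. Apply Theorem 3 with the edge lengths ordered as they are in $X$.

For the lower bound, take the vertices of the graph in Theorem 2 with $d=k$, and $k$ extra points. Choose distinct distances in $(1,2)$ so that the $k$ farthest neighbours of $u_S$ are the points of $S$ and $k-|S|$ extra points. The proof of Theorem 2 then applies. ∎

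**Remark.** We do not know whether the bound $2d$ in Theorem 1 can be lowered to $2d-1$ for large $d$. The best constants in Corollary 1 and Theorem 3 also remain undetermined.

## 2. PROOF OF THE LEMMA ON TRUNCATED POLYNOMIALS

We may assume that $V=\{1,\dots,n\}$ and $p\ge0$. Let $T>40n^2$ be an integer, and put

$$T_q=T^{(2n)^q},\qquad t_v=v\,T_{p(v)}.$$

Then $T_{q+1}=T_q^{2n}\ge T\,T_q$, so the $t_v$ are distinct positive multiples of $T$. For $s\in S(w)$, define

$$f_{ws}(t)=(t-t_s-w)^2+\tfrac12\theta_{ws}T_{p(s)}^2,\qquad g_{ws}(t)=f_{ws}(t)/f_{ws}(0).$$

In this section, implied constants depend only on $n$.

**Proposition.** *Let $c=1/(3(n+2)^2)$. For all $\theta_{ws}\in[-1,1]$ we have $f_{ws}(0)>0$, and:*

(i) *the coefficients of $t$ and $t^2$ in $g_{ws}$ are $O(1/T_{p(s)})$;*

(ii) *$g_{ws}(t_v)\ge c$ for every $v\ne s$;*

(iii) *$\theta_{ws}\,g_{ws}(t_s)\ge c$ if $\theta_{ws}=\pm1$.*

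**Proof.** Write $U=T_{p(s)}$. Then $U\le t_s\le nU$ and $0<w\le U/40$, whence

$$U^2/2\le f_{ws}(0)\le(n+2)^2U^2.$$

The two coefficients in (i) are $-2(t_s+w)/f_{ws}(0)$ and $1/f_{ws}(0)$, so (i) follows.

Let $v\ne s$. If $p(v)=p(s)$, then $|t_v-t_s|\ge U$. If $p(v)<p(s)$, then $t_v\le nU/T\le U/40$. If $p(v)>p(s)$, then $t_v\ge TU\ge t_s+U$. In every case $|t_v-t_s-w|\ge0.95\,U$, and therefore

$$f_{ws}(t_v)\ge(0.95^2-0.5)U^2>U^2/3.$$

This proves (ii). If $\theta_{ws}=\pm1$, then $\theta_{ws}f_{ws}(t_s)\ge U^2/2-w^2>U^2/3$, which proves (iii). ∎

**Proof of the Lemma.** Put

$$P_w=\prod_{s\in S(w)}g_{ws}.$$

This polynomial depends continuously on the parameters, has degree $2|S(w)|\le2n-2$, and has constant term 1. Whatever the parameters, half the sum of its complex roots is

$$\sum_{s\in S(w)}(t_s+w)\equiv|S(w)|\,w\pmod T.$$

Since $|S(w)|\,w\le n^2<T$ and the degree determines $|S(w)|$, a nonconstant $P_w$ determines $w$. This proves (a).

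Let $v,w,r$ be as in (b), and put $q=p(v)$. By the proposition,

$$P_w(t_v)\ge c^n\ \text{ if }v\notin S(w),\qquad \theta_{wv}P_w(t_v)\ge c^n\ \text{ if }v\in S(w),\ \theta_{wv}=\pm1.\tag{7}$$

The factors $g_{ws}$ with $p(s)\le q$ have total degree at most $r$. So, when the product is expanded, every term of degree greater than $r$ uses a nonconstant term of some factor with $p(s)>q$. By (i), every coefficient of $P_w$ in degree greater than $r$ is $O(1/T_{q+1})$. Since $t_v\le nT_q$,

$$\big|P_w(t_v)-P_w^{[r]}(t_v)\big|=O\big(T_q^{2n-2}/T_{q+1}\big)=O(T^{-2}).$$

For sufficiently large $T$ this is less than $c^n$, and (b) follows from (7). ∎
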